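# Resource Allocation Game with Divisible Time: Sincere Optimism and Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the resource allocation game of Lee, Livanos, Mehta and Sundaram, players propose how to divide their time among their neighbors, and each pair meets for the smaller of its two proposals. An *optimistic* player offers her unused time in the hope that someone will take it. Best-response dynamics is known to converge, wherever these offers go, when time has a smallest unit. We ask which offers are safe when time is infinitely divisible, and we answer the question for strictly increasing, strictly concave utilities.

Call a player *sincere* if, whenever she proposes more than a neighbor has offered, she proposes no more than she would ideally spend with that neighbor. We show that the agreed meeting times converge in all games on a network, under all sequential orders of play, if and only if the players required to be sincere meet every cycle of the network. When everyone is sincere, the total change in meeting times is at most $6\Delta B$, where $\Delta$ is the maximum degree and $B$ the total endowment. This is tight up to a constant factor. For players who follow fixed continuous rules, the same condition on cycles characterizes when simultaneous play must approach an orbit of period at most two. Finally, play in which every move is a strict improvement is guaranteed to stop if and only if the players required to be pessimistic form a vertex cover.

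## 1 Introduction

Two people can meet only for as long as both are willing to. Lee et al. (2018) build a game on this constraint, in which each player of a social network has a bounded endowment of time and her own preferences over her neighbors. When the proposals that a player receives exceed her endowment, her utility tells her which ones to accept. When they fall short, she accepts them all, and every use of the remaining time, her *slack*, is a best response. A *pessimistic* player keeps her slack, and an *optimistic* player offers it to her neighbors.

Lee et al. prove that sequential best-response dynamics converges when proposals are multiples of a fixed unit $\eta>0$. Their theorem treats all optimists alike. However, the proof counts how often the total slack can fall by $\eta$, so it gives no control as $\eta$ tends to zero. This leads us to the following question:

> *When time is infinitely divisible, does it matter to whom an optimist offers her spare time?*

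Consider a researcher whose afternoon has been freed by a cancellation. She can offer it to a collaborator whom she sees less than she would like. She can also offer it to a colleague whom she already sees enough, because he is likely to accept. In the second case she makes an appointment that she will cancel when something better comes along, and he will then have a free afternoon of his own. We show that offers of the second kind can keep a network rescheduling forever, and that offers of the first kind cannot.

### 1.1 Our Technical Contributions

Throughout, utilities are strictly increasing and strictly concave, and they may be asymmetric. A player's *ideal allocation* is the division of her endowment that she would choose if all her neighbors were fully available. She is *sincere* if each proposal she makes is at most the larger of the neighbor's proposal and her ideal amount for that neighbor. Pessimists are sincere. So is the optimist who places her slack where it would benefit her most if accepted.

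**Theorem 1 (Informal).** *Fix a network and a set $S$ of players who are required to be sincere. Under sequential best responses, the agreed meeting times converge for all utilities, endowments, initial proposals, orders of play and permitted uses of slack if and only if $S$ meets every cycle.*

The positive half is quantitative (Section 3.2). On a network with $m$ edges, the total change in meeting times over the entire run is at most $12m\Delta B$. It is at most $6\Delta B$ if everyone is sincere. Neither bound involves the utilities. If players follow continuous rules and nobody is ignored forever, the proposals also converge, to a Nash equilibrium.

Our proof attaches a potential to each player and each of her neighbors. It measures how much of her time she would be willing to transfer to that neighbor. With it we show that an arbitrary player passes disturbances on without amplifying them along any one link and without reflecting them. A sincere player absorbs them.

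The negative half needs only an arbitrarily small departure from sincerity (Section 3.3). In particular, the unit $\eta$ cannot be removed from the theorem of Lee et al., even on a triangle. In their global ranking model with symmetric link utilities, on the other hand, we show that meeting times converge without any sincerity (Section 3.1).

Lee et al. also exhibit a cycle of length two under simultaneous play. We determine when nothing worse can happen (Section 3.4).

**Theorem 2 (Informal).** *Suppose that players follow continuous rules and that those in $S$ are sincere. Simultaneous play always approaches an orbit of period at most two if and only if $S$ meets every cycle.*

Last, we show that the bound $6\Delta B$ has the right order, and that strictly improving play always stops exactly when the pessimists cover every edge (Section 4).

### 1.2 Related Work

The closest work is Lee et al. (2018), from which we take the game, the two types of behavior, and the observation that total slack never increases. Anshelevich and Hoefer (2012) study minimum effort games with divisible budgets. For concave rewards they prove convergence to pairwise equilibria under dynamics that allow joint deviations. In their model both ends of a link receive the same reward, so the game has an exact potential.

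Cycles caused by conflicting preferences are familiar in matching markets, and our counterexample uses the cyclic preferences of the roommates example of Gale and Shapley (1962). Roth and Vande Vate (1990) and Ackermann et al. (2011) show that random play escapes cycles in two-sided markets. Cseh and Skutella (2012) extend this to stable allocations with rational data, and also treat real data in correlated markets. Those results concern random or specially chosen sequences of moves in bipartite graphs. Our bounds hold for every sequence and need no bipartition.

Bayer et al. (2021) analyze public goods games on directed networks. Their best-response cycle on a directed ring follows the same basic recursion as ours. Our construction must in addition make every move a strict improvement, although moving slack earns a player nothing. Ghosh (2026) gives convergence criteria for continuous-time best-response dynamics in concave games, including several with budgets, and notes that they need not survive when players take turns.

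Three ideas that we use have classical counterparts. Describing a best response by a monotone path is fixed-path rationing (Moulin, 1999), and sincerity resembles the same-sidedness of the uniform rule (Sprumont, 1991). Period two under simultaneous updates is known for symmetric threshold networks (Goles and Olivos, 1980), and the bipartite double cover is a standard way to relate simultaneous and sequential updates. Our proof for the global ranking model is in the spirit of the sorted partial sums of Hendrickx and Tsitsiklis (2013).

Section 2 sets up the model. Section 3 contains the convergence results, Section 4 treats tightness and termination, and Section 5 concludes. Proofs that are not in the main text are in the appendices.

## 2 Preliminaries

### 2.1 Game Model

Let $G=(V,E)$ be a simple graph with $n$ players, $m$ edges and no isolated vertex. Player $i$ has neighbors $\mathcal N_i$, degree $d_i\le\Delta$ and endowment $\beta_i>0$. Put $B=\sum_i\beta_i$ and $M=\max_i\beta_i$. For vectors, $|y|$ is the $\ell_1$ norm, and $\wedge$, $\vee$ are the coordinatewise minimum and maximum. We write $r^+=\max\{r,0\}$.

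A strategy of $i$ is a vector of real proposals $f_i=(f_{ij})_{j\in\mathcal N_i}\ge0$ with $|f_i|\le\beta_i$. The agreed meeting time, or *interaction frequency*, on a link is
$$x_{ij}=x_{ji}=\min\{f_{ij},f_{ji}\}.$$
With $x_i=(x_{ij})_{j\in\mathcal N_i}$, player $i$ receives $U_i(x_i)$, where
$$U_i(y)=\sum_{j\in\mathcal N_i}w_{ij}\,u_{ij}(y_j).$$
We assume throughout that $w_{ij}>0$ and that each $u_{ij}:[0,\infty)\to[0,\infty)$ is continuous, strictly increasing and strictly concave.

### 2.2 Sincere Players and Best Responses

For $0\le s\le d_iM$, let $\zeta_i(s)$ be the unique maximizer of $U_i$ over $\{y\in[0,M]^{\mathcal N_i}:|y|=s\}$. The *ideal allocation* of $i$ is $z_i=\zeta_i(\beta_i)$.

**Definition 3 (Sincerity).** A best response $f_i$ is *pessimistic* if $f_{ij}\le f_{ji}$ for all $j\in\mathcal N_i$. It is *sincere* if
$$f_{ij}\le\max\{f_{ji},z_{ij}\}\qquad\text{for all }j\in\mathcal N_i .$$
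It is *wishful* if it maximizes $U_i(f_i)$ among all best responses.

A sincere player may accept any amount of time from a neighbor. The definition only limits what she asks for beyond his offer.

**Lemma 4.** *Let $c=(f_{ji})_{j\in\mathcal N_i}$ be the proposals that $i$ receives.*

*(a) The path $\zeta_i$ is nondecreasing in every coordinate. Hence $|\zeta_i(s)-\zeta_i(s')|=|s-s'|$.*

*(b) If $|c|\le\beta_i$, the best responses are the strategies $f_i\ge c$. If $|c|>\beta_i$, the unique best response is $c\wedge\zeta_i(\sigma)$, for any $\sigma$ with $|c\wedge\zeta_i(\sigma)|=\beta_i$. In both cases the resulting frequencies are*
$$x_i'=c\wedge\zeta_i(\sigma)\quad\text{for some }\sigma\ge\beta_i. \tag{1}$$

*(c) The wishful best response is unique, sincere, and continuous in $c$.*

In our examples all link utilities are $\log(1+x)$. Any $z_i\ge 0$ with $|z_i|=\beta_i$ can then be made the ideal allocation by taking $w_{ij}$ proportional to $1+z_{ij}$, because all marginal utilities are equal at $z_i$.

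### 2.3 Best-Response Dynamics

**Definition 5 (Run).** A *run* is a finite or infinite sequence of profiles $f(0),f(1),\dots$, with $f(0)$ arbitrary, in which at each step one player moves to a best response. It is

- an *$S$-run* if every move by a player of $S\subseteq V$ is sincere;
- *strict* if every move strictly increases the mover's utility;
- *fair* if, for every $i$ and $t$, player $i$ is best responding at some time $t'\ge t$.

Its *variation* is $\sum_t\sum_{e\in E}|x_e(t+1)-x_e(t)|$.

The sequential dynamics of Lee et al. produces strict runs. Our convergence theorems do not need strictness, so they also allow a player to reposition her slack at any time.

Player $i$ *follows a continuous rule* if she always answers $c$ with $T_i(c)$, where $T_i$ is a fixed continuous selection of best responses. The pessimistic and wishful rules are examples. In *simultaneous play*, all players apply their rules to $f(t)$ to obtain $f(t+1)$.

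## 3 Convergence Analysis and Results

The *gain* of a move that takes the mover's frequencies from $x_i$ to $x_i'$ is $|x_i'|-|x_i|$. Let $\Gamma_i$ be the sum of the gains of $i$'s moves. Let $A_{ij}$ be the sum of $(x_{ij}'-x_{ij})^+$ over $i$'s moves, which is the total time that $i$ *accepts* from $j$. The missing proofs of this section are in Appendix A.

**Lemma 6.** *(a) In every run, gains are nonnegative, $\sum_i\Gamma_i\le B/2$, and the variation is at most $2\sum_i\sum_{j\in\mathcal N_i}A_{ij}$.*

*(b) If $x(t)$ converges and all players follow continuous rules, then $f(t)$ converges. If the run is also fair, the limit is a Nash equilibrium.*

Thus only a bounded amount of slack is ever filled. It remains to control the exchange of one partner for another.

### 3.1 Convergence of the Global Ranking Model

In this model each player has a rank $R(i)>0$, the weights are $w_{ij}=R(j)/\sum_{k\in\mathcal N_i}R(k)$, and $u_{ij}=u_{ji}$. Lee et al. show that it is a weighted potential game in the sense of Monderer and Shapley (1996). With a continuum of strategies and of equilibria, a monotone potential does not by itself make play converge to a point. Here the frequencies do converge, whatever the optimists do.

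**Theorem 7.** *In the global ranking model, $x(t)$ converges in every run.*

The reason is that all players ration along one common path. The excess of $x(t)$ over any given point of that path can grow only through gains, and the limits of these excesses leave only finitely many possible limit points.

### 3.2 Convergence of the General Model

In general there is no common path, so we work with one player at a time. Fix $i$ and a neighbor $j$. Write $\zeta$ for the path of $i$, and $\zeta_k(s)$ for its $k$-th coordinate. For $y\in[0,M]^{\mathcal N_i}$ define
$$\phi(y)=\max_{0\le s\le d_iM}\ \min\Big\{\zeta_j(s)-y_j,\ \sum_{k\ne j}\big(y_k-\zeta_k(s)\big)^+\Big\}.$$
At level $s$, the first term is the further time that $i$ wants with $j$, and the second is the time with others that she would give up. So $\phi(y)$ is the amount that she would willingly transfer to $j$.

**Lemma 8.** *For $y,y',c\in[0,M]^{\mathcal N_i}$:*

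*(a) $0\le\phi(y)\le|y|$.*

*(b) $\phi(y')\le\phi(y)+\max\big\{(y_j-y_j')^+,\ \sum_{k\ne j}(y_k'-y_k)^+\big\}$.*

*(c) If $y\le c$, $y'=c\wedge\zeta(\sigma)$ and $g\ge(|y'|-|y|)^+$, then $\phi(y')+(y_j'-y_j)^+\le\phi(y)+g$.*

By part (c), time accepted from $j$ is paid for by the potential or by a gain. To use this we must know how other players can replenish the potential. We first evaluate $\phi$ with all of $i$'s slack counted as time with $j$. Moves of $j$ then have no effect on it.

**Lemma 9.** *In every finite run, for every $i$ and $j\in\mathcal N_i$,*
$$A_{ij}\le\beta_i+2\Gamma_i+\sum_{k\in\mathcal N_i\setminus\{j\}}A_{ki}.$$

The sum omits $A_{ji}$, so two neighbors cannot sustain each other's activity. For a sincere player we evaluate $\phi$ at $f_i\vee z_i$. No other player can change this vector, and sincerity lets its sum grow only through gains. The dependence on the neighbors then disappears.

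**Lemma 10.** *In every finite run in which all moves of $i$ are sincere, $A_{ij}\le2(\beta_i+\Gamma_i)$ for every $j\in\mathcal N_i$.*

**Theorem 11.** *Suppose that $G-S$ is a forest. Every $S$-run of every game on $G$ has variation at most $12m\Delta B$, and at most $6\Delta B$ if $S=V$. In particular, $x(t)$ converges. If all players follow continuous rules, then $f(t)$ converges, and in a fair run its limit is a Nash equilibrium.*

*Proof.* It suffices to bound the variation of finite runs. Put $b_i=2(\beta_i+\Gamma_i)$, so that $\sum_ib_i\le3B$ by Lemma 6(a). If $S=V$, Lemmas 6(a) and 10 bound the variation by $2\sum_id_ib_i\le6\Delta B$.

In general we claim that $A_{ij}\le3\Delta B$ for every ordered pair of neighbors. For $i\in S$ this follows from Lemma 10. For $i\notin S$, let $T$ be the tree of players reachable from $i$ in $G-S$ without using the edge $ij$. Root it at $i$, and regard $j$ as the parent of $i$. Every neighbor of a player in $T$ is her parent, her child, or a member of $S$.

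Add the inequalities of Lemma 9 for each player of $T$ and her parent. The terms for edges of $T$ cancel, and Lemma 10 gives
$$A_{ij}\le\sum_{v\in T}b_v+\sum_{v\in T}\ \sum_{k\in\mathcal N_v\cap S}A_{kv}\le\sum_{v\in T}b_v+\sum_{k\in S}d_kb_k\le3\Delta B .$$
There are $2m$ ordered pairs, so the variation is at most $12m\Delta B$. The last assertion is Lemma 6(b). ∎

### 3.3 No Convergence on an Insincere Cycle

Suppose that $G-S$ contains a cycle, and let $1,\dots,k$ be a shortest one, with indices modulo $k$. For $0<a<\frac12$, the *cycle game* has unit endowments, and each player on the cycle has ideal amounts
$$z_{i,i+1}=\tfrac12+a,\qquad z_{i,i-1}=\tfrac12-a .$$
All other players are pessimists who propose nothing and are offered nothing, so they are always best responding. We consider profiles of the form
$$f_{i,i+1}=\tfrac12+q_i,\qquad f_{i,i-1}=\tfrac12-q_i,\qquad |q_i|\le a .$$

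Player $i$ receives $\frac12-q_{i+1}$ from her successor and $\frac12+q_{i-1}$ from her predecessor. When she divides her endowment between the two, her utility increases with the successor's share up to $\frac12+a$. She therefore accepts the successor's proposal in full, and $q_i$ is a best response exactly when
$$\begin{cases}q_i=-q_{i+1}&\text{if }q_{i-1}\ge q_{i+1},\\ -q_{i+1}\le q_i\le-q_{i-1}&\text{if }q_{i-1}<q_{i+1}.\end{cases}\tag{2}$$

**Theorem 12.** *Suppose that $G-S$ contains a cycle, and let $\delta>0$. Some game on $G$ has a fair, strict $S$-run with continuous rules in which $x(t)$ does not converge, although no proposal exceeds the proposer's ideal amount by more than $\delta$. If $G$ is a triangle, exactly one player can improve at each step, so the order of play is forced.*

In the construction, a block of slack travels around the cycle. Its holder offers nearly all of it to the neighbor she likes less, who accepts it. She also makes a tiny extra offer to the other neighbor, which later gives him a strict reason to move. The tiny offers are summable, so the block is never used up.

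If strictness is not required, even splitting slack equally can prevent convergence.

**Example 13.** Take the cycle game on a triangle, with each player dividing her slack equally between her two neighbors. Start from $q_1=b$ and $q_2=-b$, where $0<b\le a$, and let players 3 and 2 alternate. Player 3 sets $q_3=-(b+q_2)/2$, and player 2 answers with $q_2=-q_3$.

After $r$ such pairs of moves, $q_2=b'$ and $q_3=-b'$, where $b'=(1-2^{1-r})b$. The frequency $x_{12}$ has fallen from $\frac12+b$ to $\frac12-b'$, and we are in the starting situation with the indices shifted by one. Repeat with $r=2,3,\dots$. Since $\prod_{r\ge2}(1-2^{1-r})>0$, this fair run does not converge. By Theorem 11, wishful players converge in the same game under every order of play.

### 3.4 Period Two in Simultaneous Play

**Theorem 14.** *Consider simultaneous play with continuous rules, where the rules of the players in $S$ are sincere.*

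*(a) If $G-S$ is a forest, then in every game and from every initial profile, $f(2t)$ and $f(2t+1)$ converge. Each limit consists of best responses to the other.*

*(b) Otherwise, some game and some such rules have a periodic orbit whose least period is at least three.*

*Proof.* (a) Form the bipartite double cover of $G$. Its players are $V\times\{0,1\}$, and $(i,0)$ is adjacent to $(j,1)$ whenever $j\in\mathcal N_i$. Both copies of $i$ inherit her endowment, utility and rule.

Start both layers at $f(0)$. In phase $t=1,2,\dots$, let each player of layer $t\bmod2$ move once. No edge lies within a layer, so by induction this layer holds $f(t)$ at the end of the phase. We have constructed an $(S\times\{0,1\})$-run. Deleting $S\times\{0,1\}$ leaves the double cover of a forest, which is a forest. By Theorem 11 the proposals in both layers converge. The last claim follows from continuity of the rules.

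(b) In the cycle game, let each player on the cycle offer all her slack to her predecessor. By (2), $q_i(t+1)=-q_{i+1}(t)$. From $q(0)=(a,0,\dots,0)$, the least period is $k$ if $k$ is even and $2k$ if $k$ is odd. ∎

In the two-cycle of Lee et al. only the proposals oscillate. The frequencies can oscillate too, even if everyone is sincere.

**Example 15.** Take the path $1$–$2$–$3$ with unit endowments and $z_{23}=1$. Player 1 is wishful, so she always proposes 1, and the other two are pessimistic. Start with $f_{12}=f_{23}=1$ and $f_{32}=0$. The values of $f_{23}$ and $f_{32}$ are exchanged in each round, so $x_{12}=1-f_{23}$ alternates between 0 and 1.

## 4 Properties of the Dynamics

We now ask how much rescheduling sincere players can cause, and when play comes to a complete stop. The proofs are in Appendix B.

### 4.1 Tightness of the Variation Bound

**Theorem 16.** *For every $\Delta\ge3$, some game on a tree of maximum degree $\Delta$ has a strict run in which all moves are sincere and the variation is at least $\Delta B/13$.*

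In the construction, each unit of time that a central player loses passes through all her other neighbors, from the least preferred to the most preferred.

### 4.2 Termination

Two adjacent optimists can raise their proposals to each other forever, by smaller and smaller amounts. Infinite strict runs are possible only if such a pair exists.

**Theorem 17.** *Let $P\subseteq V$. If $P$ is a vertex cover of $G$, then every strict run in which the players of $P$ are pessimistic has at most $(n+m)(\Delta+1)$ moves. Otherwise, some game on $G$ has an infinite strict run in which the players of $P$ are pessimistic and all players are sincere.*

## 5 Conclusion

When time is divisible, convergence in the resource allocation game depends on a choice that has no effect on the mover's utility, namely where she places her slack. Pessimists on every edge guarantee that strict play stops. Sincere players on every cycle guarantee that the frequencies converge under sequential play and, with continuous rules, that simultaneous play approaches an orbit of period at most two. Neither condition on the network can be weakened.

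Our results have two limitations. We assume strict concavity, which makes the frequencies after a best response unique. Also, a bound on variation limits how much rescheduling takes place but does not say when it takes place. It would be interesting to find a rate of convergence for wishful players who move in a fixed cyclic order, and to know whether the factor $m$ in Theorem 11 can be reduced.

# Appendix

## A Missing Proofs of Sections 2 and 3

When one player $i$ is under discussion, we drop her index from $\beta_i,\zeta_i,z_i,x_i$, and subscripts denote coordinates. The vector $c$ lists the proposals she receives, so $x\le c$.

### A.1 Proof of Lemma 4

Put $v_j=w_{ij}u_{ij}$, and let $D^+$ and $D^-$ denote right and left derivatives. We use the standard optimality condition for separable concave functions. A point $y$ of a box maximizes $U_i$ among the points of the box with the same sum if and only if
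$$D^+v_j(y_j)\le D^-v_k(y_k)\tag{3}$$
for all $j\ne k$ such that $y_j$ is below its upper bound and $y_k$ is above its lower bound.

(a) Let $s<s'$, $y=\zeta(s)$ and $y'=\zeta(s')$. Some $j$ has $y_j<y_j'$. If $y_k>y_k'$ for some $k$, then (3) and strict concavity give the contradiction
$$D^+v_j(y_j)\le D^-v_k(y_k)<D^+v_k(y_k')\le D^-v_j(y_j')<D^+v_j(y_j).$$

(b) Suppose $|c|\le\beta$. The unique optimal frequency vector is then $c$, and it is obtained exactly by the strategies $f_i\ge c$. Equation (1) holds with $\sigma=d_iM$.

Suppose $|c|>\beta$. By continuity there is a $\sigma$ for which $y=c\wedge\zeta(\sigma)$ has sum $\beta$, and necessarily $\sigma\ge\beta$. If $j\ne k$, $y_j<c_j$ and $y_k>0$, then $y_j=\zeta_j(\sigma)<M$ and $\zeta_k(\sigma)\ge y_k>0$. Therefore
$$D^+v_j(y_j)\le D^-v_k(\zeta_k(\sigma))\le D^-v_k(y_k).$$
So $y$ is the unique optimal frequency vector. It uses the whole endowment, which forces $f_i=y$.

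(c) Let $x'$ be the optimal frequency vector. The best responses are the vectors $y\ge x'$ with $|y|\le\beta$, so strict concavity gives a unique wishful response. By the maximum theorem, $x'$ is continuous in $c$ and the wishful response is continuous in $x'$.

Sincerity needs proof only when $|c|\le\beta$. Since $|c\vee\zeta(0)|\le\beta\le|c\vee z|$, there is an $s\le\beta$ for which $y=c\vee\zeta(s)$ has sum $\beta$. If $j\ne k$, $y_j<M$ and $y_k>c_k$, then $y_k=\zeta_k(s)>0$, and
$$D^+v_j(y_j)\le D^+v_j(\zeta_j(s))\le D^-v_k(y_k).$$
Thus $y$ is the wishful response, and $y\le c\vee z$. ∎

### A.2 Proof of Lemma 6

(a) After a move, $|x'|=\min\{|c|,\beta\}\ge|x|$, so the gain is nonnegative. The gain equals the increase of $\sum_{e\in E}x_e$, which always lies in $[0,B/2]$. Since the gain is nonnegative, the decreases in a move sum to at most its increases. This gives the bound on the variation.

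(b) Every move satisfies $T_i(c)=T_i(x')$. Indeed, if $|c|\le\beta$ then $x'=c$, and otherwise both sides equal $x'$. So once a player has moved, her proposals are a continuous function of her frequencies just after her latest move. They converge if she moves infinitely often, and they are eventually constant otherwise.

In a fair infinite run, each player is best responding at infinitely many times. By continuity of utilities she is best responding in the limit. A fair finite run ends at a Nash equilibrium by definition. ∎

### A.3 Proof of Theorem 7

In this proof $x$ denotes the vector of all frequencies, and we may assume that the run is infinite. For an edge $e=ij$ put $v_e=R(i)R(j)u_{ij}$. Each $U_i$ is a positive multiple of $\sum_{e\ni i}v_e$.

For $0\le s\le mM$, let $Z(s)$ maximize $\sum_ev_e(y_e)$ over $\{y\in[0,M]^E:|y|=s\}$. As in Lemma 4(a), $Z$ is nondecreasing and 1-Lipschitz. Its restriction to the edges at $i$ is optimal for its own sum, and this sum ranges over all of $[0,d_iM]$. So the restriction traces the whole path of $i$. By (1), the move at time $t$ sets $x_e(t+1)=\min\{c_e,Z_e(\sigma_t)\}$ on the mover's edges, for some $\sigma_t$. Let $g_t$ be its gain, and define
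$$F(x,s)=\sum_e\big(x_e-Z_e(s)\big)^+=|x|-|x\wedge Z(s)|.$$

*The functions $F(x(t),\cdot)$ converge uniformly.* If $s\ge\sigma_t$, the mover's edges contribute nothing to $F$ after the move. If $s\le\sigma_t$, the move does not decrease $x\wedge Z(s)$. In both cases
$$F(x(t+1),s)\le F(x(t),s)+g_t .$$
The gains are summable and $F\ge0$, so $F(x(t),s)$ converges for each $s$. These functions are 1-Lipschitz in $s$, so they converge uniformly, say to $F_\infty$.

*The steps tend to zero.* On the mover's edges, $(x_e(t)-x_e(t+1))^+=(x_e(t)-Z_e(\sigma_t))^+$. The decreases in the move therefore sum to $F(x(t),\sigma_t)-F(x(t+1),\sigma_t)$, which tends to zero by uniform convergence. The increases exceed this sum by $g_t$, which also tends to zero.

*There are finitely many limit points.* Every limit point $y$ satisfies $F(y,\cdot)=F_\infty$. Put $s_e(y)=\min\{s:Z_e(s)=y_e\}$, and order the edges by nonincreasing $s_e(y)$. Suppose that distinct limit points $y,y'$ admit the same ordering. Let $e$ be the first edge on which they differ, say with $y_e>y_e'$, and take $s=s_e(y')$. Earlier edges contribute equally to $F(y,s)$ and $F(y',s)$. The edge $e$ and all later edges contribute nothing to $F(y',s)$, while $e$ contributes $y_e-y'_e>0$ to $F(y,s)$. This is a contradiction, so there are at most $m!$ limit points.

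A bounded sequence with finitely many limit points and steps tending to zero converges. ∎

### A.4 Proof of Lemma 8

At $s=d_iM$ the minimum in the definition of $\phi$ is $\min\{M-y_j,0\}=0$, and its second term never exceeds $|y|$. This proves (a). Replacing $y$ by $y'$ raises the first term by at most $(y_j-y_j')^+$ and the second by at most $\sum_{k\ne j}(y_k'-y_k)^+$. This proves (b).

For (c), put $\rho=\phi(y')$ and $\delta=y_j'-y_j$. Since $y'\le\zeta(\sigma)$, the minimum in the definition of $\phi(y')$ equals $0$ for all $s\ge\sigma$. Hence $\rho$ is attained at some $s\le\sigma$, which we fix.

If $\delta<0$, then $y_j'<y_j\le c_j$, so $y_j'=\zeta_j(\sigma)\ge\zeta_j(s)$. Thus $\rho=0$, and the claim follows from (a).

Suppose $\delta\ge0$. The first term for $y$ satisfies
$$\zeta_j(s)-y_j=\zeta_j(s)-y_j'+\delta\ge\rho+\delta .$$
For the second term, $s\le\sigma$ gives $y'\wedge\zeta(s)=c\wedge\zeta(s)\ge y\wedge\zeta(s)$. Using $(p-q)^+=p-\min\{p,q\}$, we get for each $k$
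$$\big(y_k-\zeta_k(s)\big)^+\ge\big(y_k'-\zeta_k(s)\big)^++y_k-y_k' .$$
Summing over $k\ne j$ gives
$$\sum_{k\ne j}\big(y_k-\zeta_k(s)\big)^+\ge\rho+\delta-\big(|y'|-|y|\big)\ge\rho+\delta-g .$$
Therefore $\phi(y)\ge\rho+\delta-g$. ∎

### A.5 Proof of Lemma 9

Let $\tilde x$ agree with $x$ outside coordinate $j$, and let $\tilde x_j=\beta-\sum_{k\ne j}x_k$. Put $\Psi=\phi(\tilde x)$, so that $0\le\Psi\le\beta$.

A move by $j$, or by a player who is neither $i$ nor a neighbor of $i$, leaves $\tilde x$ unchanged. If a neighbor $k\ne j$ changes $x_k$ by $\varepsilon$, then $\tilde x_j$ changes by $-\varepsilon$, and $\Psi$ rises by at most $\varepsilon^+$ by Lemma 8(b). So the moves of other players raise $\Psi$ by at most $\sum_{k\ne j}A_{ki}$ in total.

Now consider a move of $i$ with gain $g$, and put $\delta=x_j'-x_j$. We claim that
$$\Psi'+\delta^+\le\Psi+2g.\tag{4}$$

If $|c|\le\beta$, then $x'=c\ge x$. The coordinates of $\tilde x$ other than $j$ rise by $g-\delta\ge0$ in total, and coordinate $j$ falls by the same amount. Lemma 8(b) gives $\Psi'\le\Psi+g-\delta$, which implies (4).

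If $|c|>\beta$, then $|x'|=\beta$. Hence $\tilde x'=x'$, and $x$ is obtained from $\tilde x$ by lowering coordinate $j$ by $g$. Parts (c) and (b) of Lemma 8 give
$$\Psi'+\delta^+\le\phi(x)+g\le\Psi+2g .$$

Summing over all moves of the run proves the lemma. ∎

### A.6 Proof of Lemma 10

Put $y=f_i\vee z$ and
$$\Psi=\phi(y)+|y|-\beta .$$
We have $0\le|y|-\beta\le\beta$. In the definition of $\phi(y)$, the first term is at most $0$ for $s\le\beta$, and the second is at most $|y|-|z|\le\beta$ for $s\ge\beta$. Hence $0\le\Psi\le2\beta$. Only moves of $i$ change $\Psi$.

Consider such a move, with gain $g$. Put $\hat y=x\vee z$, so that $\hat y\le y$. Lemma 8(b) gives
$$\phi(\hat y)+|\hat y|\le\phi(y)+|y|.\tag{5}$$

By sincerity, a new proposal that exceeds the new frequency is at most the ideal amount. So the new value of $y$ is $y'=x'\vee z$. By (1) and $\zeta(\sigma)\ge z$,
$$y'=(c\vee z)\wedge\zeta(\sigma),\qquad x'\wedge z=c\wedge z\ge x\wedge z .$$
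Let $h=|x'\wedge z|-|x\wedge z|\ge0$. The identity $x=(x\vee z)+(x\wedge z)-z$ and its counterpart for $x'$ give
$$|y'|=|\hat y|+g-h,\qquad (x_j'-x_j)^+\le(y_j'-\hat y_j)^++h.\tag{6}$$

Since $\hat y\le c\vee z$, Lemma 8(c) applies to $\hat y$ and $y'$ and yields
$$\phi(y')+(y_j'-\hat y_j)^+\le\phi(\hat y)+g.\tag{7}$$

Adding (5), both parts of (6), and (7), we obtain
$$\Psi'+(x_j'-x_j)^+\le\Psi+2g .$$
Summing over the moves of $i$ gives $A_{ij}\le2\beta+2\Gamma_i$. ∎

### A.7 Proof of Theorem 12

Take the cycle game with $2a\le\delta$. Every profile with $|q_i|\le a$ for all $i$ then satisfies the bound on proposals.

A player on the cycle uses the following rule. When $|c|\le1$, she matches all proposals, adds
$$\min\Big\{1-|c|,\ \tfrac12\big(\tfrac{1-a}2-c_{i+1}\big)^+\Big\}$$
to her proposal to $i+1$, and adds the rest of her slack to her proposal to $i-1$. When $|c|>1$ she plays her unique best response. This rule is continuous.

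Call a player *high* if $a/2<q_i\le a$ and *low* if $-a\le q_i<-a/2$. We maintain three properties.

1. Every player on the cycle is high or low.
2. Both types occur, and some two consecutive players have the same type.
3. If $i-1$ is low and $i$ is high, then $q_{i-1}+q_i>0$.

They hold initially for $q_1=-3a/4$, $q_2=a$ and $q_3=\dots=q_k=3a/4$. By property 2, some player $i$ has the same type as $i+1$ and the opposite type to $i-1$. Let her move.

If she is low, then $q_{i-1}>q_{i+1}$. By (2), her unique best response is $q_i'=-q_{i+1}$. This value is high, so the move is strict.

If she is high, then $q_{i-1}<q_{i+1}$, and $q_i>-q_{i-1}$ by property 3. By (2) she is not best responding, so the move is strict. Her slack after matching is $q_{i+1}-q_{i-1}>a$, so the rule adds $\frac12(q_{i+1}-a/2)$ to the successor's proposal. This gives
$$q_i'=-\tfrac12\big(q_{i+1}+\tfrac a2\big),$$
which is low and satisfies $q_i'+q_{i+1}>0$.

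In both cases $i$ now has the type of $i-1$ and the opposite type to $i+1$, and all three properties persist. The run is therefore infinite.

Between two moves of $i$, player $i+1$ must move. Hence every player on the cycle moves infinitely often, and the run is fair. Just after $i$ becomes high, $x_{i,i+1}=\frac12+q_i>\frac{1+a}2$. Whenever she is low, $x_{i,i+1}<\frac{1-a}2$. So $x(t)$ does not converge.

On the triangle the movers are $2,1,3,2,1,3,\dots$. Initially players 1 and 3 satisfy (2). After a move of $i$, we need only check that $i+1$ satisfies (2). If $i$ has become low, then $q_{i+1}=-q_{i+2}$, by the previous move or by the initial values. If $i$ has become high, then $q_{i+1}=-q_i$, and $q_{i+1}>-q_{i+2}$ by property 3. In both cases (2) holds, so only $i-1$ can improve. ∎

## B Missing Proofs of Section 4

### B.1 Proof of Theorem 16

Let $d=\Delta-1\ge2$. A hub $h$ is adjacent to $p$ and to $s_1,\dots,s_d$. Player $p$ is also adjacent to $s_0$, and each of $s_0,\dots,s_d$ has a private leaf.

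The endowments are $d$ for $h$ and $p$, $2d$ for $s_0$ and $s_d$, $2$ for the other $s_k$, and $1$ for the leaves. Thus $B=9d-1$.

All link utilities are $\log(1+x)$. Each $s_k$ weights her two links equally, so her ideal is half her endowment on each. Players $h$ and $p$ are pessimists. Their weights fall by a factor of $d+2$ at each step along the lists $(p,s_d,\dots,s_1)$ and $(s_0,h)$, respectively. The derivative of $\log(1+x)$ varies by a factor of only $d+1$ on $[0,d]$, so each of them accepts proposals in the order of her list.

Initially $h$ and $p$ propose $d$ to each other, each $s_k$ proposes $\frac12$ to her leaf, and all other proposals are zero.

We let the leaf of $s_k$ move just before every move of $s_k$, and we let the successive proposals on their link be $\frac34,\frac78,\frac{15}{16},\dots$. Both moves are then strict, and these proposals are below the ideal amounts. As a result, $s_k$ can at any time make a strict sincere move that sets her other proposal to any value between her partner's proposal and half her endowment.

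For $r=1,\dots,d$, play the following stage.

1. Player $s_0$ raises her proposal to $p$ to $r$. Player $p$ accepts it and lowers her proposal to $h$ to $d-r$. The hub now receives $d-r$ from $p$, $r-1$ from $s_d$, and nothing else, so she has one free unit.
2. For $k=1,\dots,d$ in turn, $s_k$ raises her proposal to $h$ by one unit. The hub accepts this unit, and drops $s_{k-1}$ if $k>1$.
3. Players $s_1,\dots,s_{d-1}$ return their proposals to $h$ to zero.

Every move is strict and sincere. Each stage contributes at least $d$ to the variation, so the total is at least
$$d^2\ge\frac{(d+1)(9d-1)}{13}=\frac{\Delta B}{13}.\qquad∎$$

### B.2 Proof of Theorem 17

Suppose that $P$ is a vertex cover. Call a move *optimistic* if it is not pessimistic. After an optimistic move, the mover's proposals are at least the proposals she receives. All her neighbors are pessimists, so this remains true from then on, and she never makes another strict move. An optimistic move is therefore the mover's last.

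Call a move of $i$ *fresh* if it is her first, or if a neighbor has made an optimistic move since her previous move. Each edge has at most one endpoint outside $P$, so there are at most $n+m$ fresh moves.

Consider a move of $i$ that is not fresh. Her previous move was pessimistic. Let it have answered $c$ with $y\le c$. Every neighbor $k$ who has moved since then has proposed at most $y_k$ to her. So the proposals $c'$ that she now receives satisfy $c'\le c$, and her current frequencies are $c'\wedge y$.

*This move lowers no frequency.* That is clear if $|c'|\le\beta$. Otherwise $|c|>\beta$, and $y=c\wedge\zeta(\sigma)$ for some $\sigma$. The vector $c'\wedge\zeta(\sigma)=c'\wedge y$ has sum at most $\beta$. So her new frequencies are $c'\wedge\zeta(\sigma')$ for some $\sigma'\ge\sigma$, and they are at least $c'\wedge y$.

If $c'\ge y$, then $y$ would still be a best response, contrary to strictness. Hence some neighbor has lowered a frequency of $i$ since her previous move. By the preceding paragraph, he did so in a fresh move. Charge the move of $i$ to that fresh move. Each fresh move is charged at most once by each neighbor of the mover, so there are at most $(n+m)(\Delta+1)$ moves in all.

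Conversely, suppose that an edge $ij$ has no endpoint in $P$. Take unit endowments and $z_{ij}=z_{ji}=1$. Start with $f_{ij}=\frac12$ and all other proposals zero. Let $j$ and $i$ alternately propose $\frac34,\frac78,\frac{15}{16},\dots$ to each other. Each of these moves is a strict, sincere best response, and all other players are best responding throughout. ∎
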